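# Correcting a Decision-Maker Is Equivalent to Learning One

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when a correction that removes the downstream disparity of a human decision-maker can be learned efficiently from past records. Ravishankar, Shah and Neill add a small, interpretable term to the human's logit, assuming that the human and the outcome process have already been learned. Since the correction can be a single number, one might hope to skip that step. We prove that, up to polynomial overhead, nothing is gained by trying. For every model class closed under recalibration, an algorithm that reduces the disparity to $\epsilon$, by a correction of any form, can be converted into one that predicts the decision-maker with mean squared error $O(\epsilon)$. Conversely, mean squared error $\epsilon$ suffices for disparity $O(\epsilon)$. For bounded corrections that move each group in one direction, the equivalence holds for every class containing the constants, even when the outcome process is known. For general bounded corrections, learning is necessary even for ordinary demographic parity. As a consequence, correcting a one-hidden-layer decision-maker is as hard as learning noisy parities.

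## 1 Introduction

Caseworkers, loan officers and judges make decisions whose consequences arrive later, and disparities between groups often appear in those consequences. If the human is to remain in charge, an algorithm cannot substitute a fair rule of its own. It has to propose a change to what the human already does [4].

Ravishankar, Shah and Neill [14] make this idea concrete. In their example, an agency decides whether to issue a housing voucher ($H$) using a sensitive attribute $S$ and other attributes $X$. The voucher affects whether the applicant finds housing ($Y$). A neural network models the agency. A few further nodes, the *representational disparities*, are added to its logit and trained so that both groups find housing at the same rate. Under simplifying assumptions, the optimal addition is one node that reads only $S$. The first of these assumptions is that the decision-maker and the outcome process have already been learned. The authors propose, as future work, to pair such simple corrections with deeper models of the human.

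In this paper, we ask whether the model of the human can be avoided. There are reasons to think so. The correction may be one number even when the human is very complicated, and the current disparity is just a difference of two means. An algorithm may also choose whom to nudge and by how much, so it could look for a correction whose effect is easy to predict. We show that every successful method nevertheless yields a learning algorithm for the decision-maker.

Our contributions are these:

1. *Equivalence:* For every class closed under recalibration, the disparity that efficient algorithms can attain equals, up to constant factors, the mean squared prediction error that they can attain. This covers corrections of any form, including those that replace the human.
2. *Known outcomes:* If the correction is bounded, learning remains necessary when there is no outcome process to learn. For single-node corrections, this needs no closure assumption.
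3. *Hardness:* For the decision-makers modeled in [14], reducing the disparity below a fixed constant is as hard as learning noisy parities.
4. *Separation:* For demographic parity, deliberately nudging a few individuals in the wrong direction can reduce the disparity far below the mean squared prediction error.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the theorems and explains their proofs. Section 5 concludes, and Appendix A contains the full proofs.

## 2 Related Work

Fair representations [20] and post-processing [6] determine or overwrite the decision, so their effect on acceptance rates is easy to compute. A nudge acts through a decision rule that the algorithm does not know. The work in [14], and Zhou's work on fair encouragement policies [21], handle this by fitting models of the response. We show that the ability to fit such models is necessary.

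Adding a constant to a logit is the incremental propensity score intervention of Kennedy [11], and our upper bound uses his estimator. Lower bounds for estimating a prescribed functional are known for particular classes. These include unrestricted models [16] and neighborhoods of a pilot estimate [1, 8]. With more structure, a functional can be estimated from polynomially fewer samples than the underlying function [12, 15]. Our lower bound concerns running time, applies class by class, and lets the algorithm choose the intervention. It rests on two classical phenomena, confounding and the non-collapsibility of odds ratios [5].

The closest results in learning theory are those of Vadhan [17] and of Kothari and Livni [13]. They turn an algorithm that distinguishes structured labels from random labels into a learner, using Yao's hybrid argument [19] and boosting. We follow that outline. We boost on the level sets of the current predictor, as in regression boosting [9] and multicalibration [3, 7].

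Those reductions do not apply directly, because a correcting algorithm need not distinguish anything. The disparity left by its output cannot be checked without a model of the human. Its errors on different individuals may cancel, and it may leave alone the part of the population that is hard to predict. Our proof is built around these three difficulties.

## 3 Our Model

**Notation and Data Generation Process**

Let $S,H,Y\in\{0,1\}$ and $X\in\mathcal X=\{0,1\}^d$. An *instance* consists of a law of $(S,X)$ with $\Pr(S=1)\in[\frac14,\frac34]$ and functions
$$p_s(x)=\Pr(H=1\mid S=s,X=x),\qquad \mu_{sh}(x)=\Pr(Y=1\mid S=s,X=x,H=h).$$
As in [14], the outcome process $\mu$ does not depend on how $H$ was produced. A *record* is an independent draw of $(S,X,H,Y)$.

**Decision Makers and Corrections**

Let $\sigma$ be the sigmoid. Adding $t$ to the logit of a probability $p$ gives
$$\Phi_t(p)=\frac{e^tp}{1+(e^t-1)p},\qquad \Phi_{+\infty}\equiv1,\qquad \Phi_{-\infty}\equiv0 .$$
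A *correction* is a pair $f=(f_0,f_1)$ of functions $\mathcal X\to[-\infty,\infty]$. It may use independent coins for each individual. The corrected decision-maker accepts with probability $\Phi_{f_s(x)}(p_s(x))$. Every classifier that replaces the human is a correction with values $\pm\infty$.

Fix $\Lambda\ge1$. Constants in $O(\cdot)$ depend only on $\Lambda$. We use three increasingly narrow kinds of correction:

- *bounded:* $|f_s|\le\Lambda$;
- *consistent:* bounded, and supplied with signs $\xi_0,\xi_1\in\{\pm1\}$ such that $\xi_sf_s\ge0$;
- *group-level:* bounded, with $f_0$ and $f_1$ constant.

The disparity nodes of [14] give a bounded correction when their total $L1$ weight is at most $2\sqrt\Lambda$. A single such node gives a consistent correction, since its output has the sign of its outgoing weight.

**Objectives**

The corrected outcome rates and the signed disparity are
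$$V_s(f)=\mathbb E\big[\mu_{s0}+(\mu_{s1}-\mu_{s0})\Phi_{f_s}(p_s)\,\big|\,S=s\big],\qquad \Delta(f)=V_1(f)-V_0(f).$$
Thus $|\Delta|$ is Objective $A$ of [14]. An instance is *repairable* if some group-level correction with $|f_s|\le1$ has $\Delta(f)=0$.

An *$\epsilon$-corrector* for a family of instances receives $n$ records and outputs a correction. It must satisfy $\mathbb E|\Delta(f)|\le\epsilon$ on every repairable instance in the family.

Let $\mathcal C$ be a class of functions $\mathcal X\to[0,1]$. An *$\epsilon$-learner* for $\mathcal C$ receives examples $(X,L)$ with $X\sim D$ and $L\sim\mathrm{Bernoulli}(p(X))$, and outputs $\hat p:\mathcal X\to[0,1]$. It must satisfy $\mathbb E(p(X)-\hat p(X))^2\le\epsilon$ on a fresh $X$, for every distribution $D$ and every $p\in\mathcal C$. This is the probabilistic-concept model of Kearns and Schapire [10].

The *time* of an algorithm bounds, on every input, the cost of training and of evaluating its output at one point. Real arithmetic has unit cost.

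**Settings**

We consider three families of instances. In each, $p_0,p_1\in\mathcal C$.

- **Full:** every $\mu_{sh}$ also lies in $\mathcal C$.
- **Known:** $S$ is independent of $X$, and $\mu_{sh}=\frac14+\frac12(h-\beta s)$ for a number $\beta\in[0,\frac1{16}]$ given to the algorithm. Outcome processes of this additive form are used in the experiments of [14].
- **Direct:** $Y=H$, so the goal is demographic parity of the decision.

## 4 Theoretical Results

We state four theorems, which are proved in Appendix A. They use two conditions on the class.

(C1) $\mathcal C$ contains every constant in $(0,1)$.

(C2) $\mathcal C$ is *closed under recalibration*: it satisfies (C1), and $\psi\circ p\in\mathcal C$ whenever $p\in\mathcal C$ and $\psi$ is a nonconstant fractional linear map of $[0,1]$ into itself.

Condition (C2) holds whenever the decision-maker applies a free readout to an internal representation. Examples include decision trees with arbitrary leaf probabilities, functions of a few linear scores, and Boolean rules with arbitrary error rates.

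**Theorem 4.1** shows that learning is sufficient. It is an application of the estimator in [11].

**Theorem 4.1.** *Suppose $\mathcal C$ has an $\epsilon$-learner that uses $N$ examples. In each of the three settings, there is an algorithm that uses $O(N/\epsilon+\epsilon^{-2})$ records, has polynomial time overhead, and outputs a group-level correction $f$ with*
$$\mathbb E|\Delta(f)|\le\min_{f'\text{ group-level}}|\Delta(f')|+O(\epsilon).$$
*If $p_0,p_1\in\mathcal C$ and the outcome process is arbitrary, the same holds with $O(\sqrt\epsilon)$.*

**Theorem 4.2** is the converse and our main result.

**Theorem 4.2.** *Suppose there is an $\epsilon$-corrector that uses $n$ records and time $T$ in one of the following cases.*

| Case | Setting | Corrections it may output | Condition on $\mathcal C$ | $m$ |
|---|---|---|---|---|
| (a) | Full | arbitrary | (C2) | 2 |
| (b) | Known | consistent | (C1) | 2 |
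| (c) | Direct | bounded | (C2) | 4 |

*Then there is an algorithm that uses $\mathrm{poly}(n,1/\epsilon)$ examples and time $\mathrm{poly}(T,n,d,1/\epsilon)$ and, for every $D$ and every $p\in\mathcal C$, outputs $\hat p$ with*
$$\mathbb E\,|p(X)-\hat p(X)|^m=O(\epsilon).$$
*The reduction uses the corrector as a black box and does not depend on $\mathcal C$.*

In cases (a) and (b), the two theorems match up to a constant factor in accuracy. Suppose, for instance, that some efficient method equalizes housing rates to within $\epsilon$ in the Full setting, perhaps by discarding the agency's judgment. Then learning the agency and the outcome process, and fitting one shift per group, achieves $O(\epsilon)$ efficiently. The two-stage design of [14], with the debiasing step of Theorem 4.1, is therefore optimal in this sense.

In case (c), the learner has mean squared error $O(\sqrt\epsilon)$. So under (C2), bounded corrections achieve demographic parity in time $\mathrm{poly}(d,1/\epsilon)$ if and only if $\mathcal C$ is learnable in such time. When they do, every repairable downstream disparity can also be removed efficiently, however complicated the outcome process is.

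The proof has three steps. First, we run the corrector on simulated records and measure how one label changes the correction assigned to another individual. Either this influence weakly predicts the decision-maker, or a correction trained on pure noise is also fair, on average, for several instances built from the true rule $p$.

Second, we show that no correction can be fair for all these instances unless $p$ is nearly constant where the correction acts. The instances are chosen so that a signed sum of their disparities is the integral of a nonnegative function. This rules out cancellation between individuals.

Third, a fair correction must act on a constant fraction of the population. We remove that fraction and repeat. Boosting then combines the weak predictors.

**Theorem 4.3** applies this to the architecture of [14]. Let $\mathcal N_k$ be the class of networks with $k$ hidden ReLU nodes and a sigmoid output.

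**Theorem 4.3.** *There is a constant $\epsilon_0>0$ with the following property. Suppose $\mathcal N_k$ has an $\epsilon_0$-corrector with time $T$, for the setting and kind of output in any row of Theorem 4.2. Then a parity of at most $k$ of the $d$ attributes can be recovered, with probability at least $2/3$ and in time $\mathrm{poly}(T,d)$, from uniform examples with noise rate $1/4$.*

The best known algorithms take time $2^{O(d/\log d)}$ for general parities [2] and $d^{\Theta(k)}$ for small $k$ [18]. Unless noisy parities can be learned in polynomial time, there is no polynomial-time corrector for one-hidden-layer decision-makers. This is so even when a small group-level shift is promised to remove the disparity.

**Theorem 4.4** shows that the exponent in case (c) must be larger than in the other cases. For $0<\nu\le1$, let $\mathcal C_\nu$ contain all $p:\mathcal X\to(0,1)$ whose logit varies by at most $\nu$.

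**Theorem 4.4.** *The class $\mathcal C_\nu$ satisfies (C2). If $\Lambda$ exceeds an absolute constant, it has an $O(\nu^3)$-corrector in the Direct setting that has bounded outputs and uses $O(\nu^{-6})$ records. For $1\le m\le4$, every learning algorithm with at most $2^{d-1}$ examples has $\mathbb E|p(X)-\hat p(X)|^m=\Omega(\nu^m)$ for some $D$ and $p\in\mathcal C_\nu$. Hence case (c) fails for every $m<3$.*

This corrector lowers the logit of some members of a group and raises it for a few others, so that the curvatures of the two nudges cancel.

There are two ways around Theorem 4.2. If the outcome process is known, one can override the human: a lottery gives exact parity in the Known and Direct settings without any data. Alternatively, one can experiment. Trying each of $O(1/\epsilon)$ shifts on $O(\epsilon^{-2}\log(1/\epsilon))$ new cases finds an $\epsilon$-fair correction on every repairable instance, by Hoeffding's inequality.

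## 5 Conclusion

We have shown that removing a downstream disparity from past records is computationally equivalent to learning the decision-maker. A simple correction is thus no easier to find, up to polynomial factors, than a model of the human it corrects. Three questions remain open: (i) the best exponent in case (c), which lies between 3 and 4; (ii) the smallest polynomial overhead, which we have not tried to optimize; and (iii) what holds for a single fixed distribution of attributes, since our reduction reweights the population.

## A Proofs

We first record some properties of logit shifts. For a center $c\in(0,1)$ and a shift $t$, put
$$\kappa=\frac{e^t-1}{1+(e^t-1)c},\qquad a=\frac{e^t}{(1+(e^t-1)c)^2}.$$
For $p=c+\omega\in[0,1]$ we have $1+\kappa\omega=\frac{1+(e^t-1)p}{1+(e^t-1)c}$. Substitution gives
$$\Phi_t(p)=c+c(1-c)\kappa+a\omega-\frac{a\kappa\omega^2}{1+\kappa\omega},\tag{1}$$
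$$\frac{\Phi_t(p)}{p}-\frac{1-\Phi_t(p)}{1-p}=\frac{\kappa}{1+\kappa\omega}\qquad(0<p<1).\tag{2}$$
For $0<p<1$, both identities extend to $t=\pm\infty$ by taking limits.

The number $\kappa$ has the sign of $t$, and $|\kappa|\le1/\min(c,1-c)$. If $|t|\le\Lambda$, then $|\kappa|\le e^\Lambda$, and both $a$ and $1+\kappa\omega$ lie in $[e^{-\Lambda},e^\Lambda]$. At $t=\pm1$ we have $|\kappa|\ge\frac12$, which gives the following fact.

**(R)** If a group's decision rule is the constant $c$, a shift in $[-1,1]$ can move its acceptance rate to any value within $c(1-c)/2$ of $c$.

### Theorem 4.1

*Proof:* Draw $n_1=\lceil N/\epsilon\rceil$ records. Learn $p_s$ from the first $N$ records with $S=s$. Learn $\mu_{sh}$, unless it is known, from the first $N$ with $(S,H)=(s,h)$. If there are too few such records, use the constant $\frac12$.

Let $\pi$ be the probability of one of these events. Then
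$$\pi\Pr(\mathrm{Bin}(n_1,\pi)<N)=\sum_{j<N}\frac{j+1}{n_1+1}\Pr(\mathrm{Bin}(n_1+1,\pi)=j+1)\le\epsilon.$$
So the expected squared error, integrated over that event, is at most $2\epsilon$.

Let $Z=(H,HY,(1-H)Y)$. Its mean given $X$ and $S=s$ is $z_s=(p_s,\,p_s\mu_{s1},\,(1-p_s)\mu_{s0})$. Define $\hat z_s$ in the same way from the estimates. We have
$$|p_s\mu_{s1}-\hat p_s\hat\mu_{s1}|\le p_s|\mu_{s1}-\hat\mu_{s1}|+|p_s-\hat p_s|,$$
and similarly for the last coordinate. Since $p_s^2\le p_s$ and $\Pr(S=s)\ge\frac14$, it follows that $\mathbb E[\|z_s-\hat z_s\|^2\mid S=s]=O(\epsilon)$.

For $y\in[0,1]^3$ put $G_t(y)=(e^ty_2+y_3)/(1+(e^t-1)y_1)$. A constant shift $t$ gives $V_s(t)=\mathbb E[G_t(z_s)\mid S=s]$. Draw $\lceil\epsilon^{-2}\rceil$ fresh records. Let $\hat V_s(t)$ be the average of
$$G_t(\hat z_s(X))+\nabla G_t(\hat z_s(X))\cdot(Z-\hat z_s(X))$$
over the $n_s$ records with $S=s$, or zero if there are none.

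The derivatives of $G$ up to second order are $O(1)$ for $|t|\le\Lambda$. By Taylor's theorem, the bias is $O(\mathbb E[\|z_s-\hat z_s\|^2\mid S=s])$, uniformly in $t$. The centered part $U(t)$ satisfies
$$\sup_t|U(t)|\le|U(0)|+\int_{-\Lambda}^\Lambda|U'(t)|\,dt .$$
Both $U(0)$ and $U'(t)$ are averages of bounded, centered, independent terms. Hence $\mathbb E\sup_t|U(t)|=O(\mathbb E(1+n_s)^{-1/2})=O(\epsilon)$.

Thus $\mathbb E\sup_t|\hat V_s(t)-V_s(t)|=O(\epsilon)$. Since $V_s$ is Lipschitz, minimizing $|\hat V_1(t_1)-\hat V_0(t_0)|$ over a grid of spacing $\epsilon$ proves the first claim.

For an arbitrary outcome process, average $Ye^{tH}/(1+(e^t-1)\hat p_s(X))$ instead. This is unbiased when $\hat p_s=p_s$. Its bias is therefore $O(\mathbb E[|p_s-\hat p_s|\mid S=s])=O(\sqrt\epsilon)$, and the rest is unchanged. $\blacksquare$

### Theorem 4.2

We may assume $\epsilon\le1/100$, since otherwise the claim is trivial. Write $\langle g\rangle$ for the mean of $g(X)$ under $D$, and $\mathbb E$ for expectation over samples and coins.

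Let $\xi$ denote the constant $1$ or, in case (b), either of the signs $\xi_0,\xi_1$ that the corrector outputs. We use only the following consequence of its guarantee. When it is run on a repairable instance $Q$ of its family,
$$|\mathbb E[\xi\,\Delta_Q(f)]|\le\epsilon.\tag{3}$$
If the correction is randomized, we draw its coins once and count them among the corrector's coins. By Fubini's theorem (3) is unaffected, so we may treat $f$ as a deterministic function.

Fix $p\in\mathcal C$ and a level $v\in(0,1)$, and put $u=p-v$. A *real* example has $X\sim D$ and $L\sim\mathrm{Bernoulli}(p(X))$. A *synthetic* example has $X\sim D$ and $L\sim\mathrm{Bernoulli}(v)$. We can make one from a real example by redrawing the label.

The first lemma is the hybrid argument, in the form used in [13, 17]. Let $F$ be a randomized statistic of $n$ examples with values in $[-1,1]$. Choose $i\in\{1,\dots,n\}$ uniformly. Fill the positions before $i$ with real examples and those after $i$ with synthetic ones, and fix the coins of $F$. Placing a new example in position $i$, define
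$$\phi_F(x)=\tfrac12\big[F(\dots,(x,1),\dots)-F(\dots,(x,0),\dots)\big].$$

**Lemma A.1.** $\mathbb E_{\rm real}F-\mathbb E_{\rm synthetic}F=2n\,\mathbb E\langle\phi_Fu\rangle$.

*Proof:* Changing example $i$ from synthetic to real changes the mean of $F$ by $2\,\mathbb E[\langle\phi_Fu\rangle\mid i]$. Sum over $i$. $\blacksquare$

The next lemma is the core of the proof. It finds either a weak predictor $\phi$ or a sizable weighted subpopulation $W$ on which $p$ is close to $v$.

**Lemma A.2.** *There are a constant $\rho>0$, a number $\gamma=\Theta(\epsilon/n)$, and an efficient procedure with the following property. Given $v$ and $2n+1$ real examples, it outputs $\phi:\mathcal X\to[-1,1]$ and $W:\mathcal X\to[0,1]$. For every $D$ and $p\in\mathcal C$, at least one of the following holds:*

*(i) $\mathbb E|\langle\phi u\rangle|\ge\gamma$;*

*(ii) $\mathbb E\langle W\rangle\ge\rho$ and $\mathbb E\langle W|u|^m\rangle=O(\epsilon)$.*

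*Proof:* **Simulating records.** Suppose $q(y)$ is a law for $(S,H,Y)$ that is affine in $y\in[-v,1-v]$. Given an example $(X,L)$, keep $X$ and draw $(S,H,Y)$ from $q(L-v)$. We call this a *channel*. It turns real examples into records of an instance $Q$ with conditional law $q(u(x))$. It turns synthetic examples into records of an instance $Q_*$ with conditional law $q(0)$.

In each case below we specify at most eight channels, all with the same $Q_*$. Under $Q_*$, the attribute $S$ is a fair coin independent of $X$, and $p_s$ is a constant $c_s$. Write $\mathbb E_*$ for expectation when the corrector is run on $Q_*$.

**The procedure.** Run the corrector on $Q_*$ to obtain $f$. Let $\kappa_s(x)$ and $a_s(x)$ be the values of $\kappa$ and $a$ at center $c_s$ and shift $f_s(x)$. They are at most $e^\Lambda$ in absolute value. This also holds in case (a), where $c_s=\frac12$ gives $|\kappa_s|\le2$ and $a_s\le1$. Output
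$$W=\tfrac12e^{-2\Lambda}(\kappa_0^2+\kappa_1^2).$$

For $\phi$, choose uniformly among the following constructions:

- the functions $1$, $e^{-\Lambda}\kappa_s$ and $e^{-\Lambda}a_s$, for $s\in\{0,1\}$;
- for each channel, each choice of $\xi$, and each $r\in\{0,1\}$, the functions $\phi_F$ for
$$F=\xi\qquad\text{and}\qquad F=\xi\,\mathbf 1\{\sigma(f_r(x'))>\zeta\}.$$

In the second item, $F$ passes its examples through the channel and runs the corrector afresh to obtain $\xi$ and $f$. The point $x'\sim D$ and the threshold $\zeta\sim\mathrm{Unif}[0,1]$ are drawn independently beforehand.

The number $\ell$ of constructions is bounded by an absolute constant. Set $\gamma=\epsilon/(\ell n)$, and assume that (i) fails. Then every construction has $\mathbb E|\langle\phi u\rangle|\le\epsilon/n$. In particular,
$$|\langle u\rangle|\le\epsilon,\qquad \mathbb E_*|\langle\kappa_su\rangle|=O(\epsilon),\qquad \mathbb E_*|\langle a_su\rangle|=O(\epsilon).\tag{4}$$

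**Transferring fairness.** Suppose the instance $Q$ of a channel is repairable and belongs to the corrector's family. We claim that
$$\mathbb E_*[\xi\,\Delta_Q(f)]=O(\epsilon).\tag{5}$$
Here the correction is trained on $Q_*$ and evaluated on $Q$.

Write $\Delta_Q(f)=\sum_r\langle\Gamma_r(\cdot,\sigma(f_r))\rangle$, where
$$\Gamma_r(x,z)=(2r-1)\frac{Q(S=r\mid x)}{Q(S=r)}\left[\mu_{r0}+(\mu_{r1}-\mu_{r0})\frac{zp_r}{zp_r+(1-z)(1-p_r)}\right].$$
In case (a) we will have $p_r\in[\frac14,\frac34]$, so the last denominator is at least $\frac14$. In the other cases only $z\in[\sigma(-\Lambda),\sigma(\Lambda)]$ occurs, so it is at least $\sigma(-\Lambda)$. There we extend $\Gamma_r$ continuously by constants outside this interval.

In all cases $\Gamma_r$ and $\partial_z\Gamma_r$ are $O(1)$, and
$$\xi\,\Delta_Q(f)=\sum_r\Big(\langle\Gamma_r(\cdot,0)\rangle\,\xi+\mathbb E_{x',\zeta}\big[\partial_z\Gamma_r(x',\zeta)\;\xi\,\mathbf 1\{\sigma(f_r(x'))>\zeta\}\big]\Big).$$
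The coefficients depend on the unknown $p$, but they are bounded and do not depend on the training records. Apply Lemma A.1 for each fixed $x'$ and $\zeta$, and take absolute values. The means of the left side under real and synthetic training then differ by at most $O(n)\cdot\epsilon/n$. Together with (3), this proves (5).

By (3), statement (5) also holds for $Q=Q_*$ when $Q_*$ is repairable. We will show in each case that
$$\mathbb E_*\langle|\kappa_0|+|\kappa_1|\rangle\ge\tfrac18,\tag{6}$$
$$\mathbb E_*\langle\kappa_s^2|u|^m\rangle=O(\epsilon)\qquad(s=0,1).\tag{7}$$
By Cauchy–Schwarz, these give (ii) with $\rho=e^{-2\Lambda}/256$.

**Case (a).** Let $Q_*$ have $c_0=c_1=\frac12$ and outcome process $\mu^*_{sh}=\frac14+\frac12(h-\frac s{16})$. It is repairable by (R). By (1),
$$2\Delta_{Q_*}(f)=\tfrac14\langle\kappa_1-\kappa_0\rangle-\tfrac1{16}.$$
Hence $\mathbb E_*\langle\kappa_1-\kappa_0\rangle\ge\frac14-8\epsilon$, which gives (6).

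For $s\in\{0,1\}$ and $\lambda\in\{0,\frac1{20}\}$, define $Q^{s,\lambda}$ by changing group $s$ alone:
$$p_s=\frac12+\frac u4,\qquad \mu_{s1}=\mu^*_{s1}+\frac{\lambda u}{p_s},\qquad \mu_{s0}=\mu^*_{s0}-\frac{\lambda u}{1-p_s}.$$
For $|u|\le1$ we have $p_s\in[\frac14,\frac34]$. Each $\mu_{sh}$ is within $\frac15$ of $\mu^*_{sh}\in[\frac7{32},\frac34]$, so it lies in $(0,1)$. The products $p_s\mu_{s1}$ and $(1-p_s)\mu_{s0}$ are affine in $u$, so this is a channel.

All three functions are fractional linear in $p$, and so belong to $\mathcal C$ by (C2). The uncorrected outcome rate of group $s$ differs from its value under $Q_*$ by $\langle u\rangle/8$. By (4) and (R), a shift in the other group repairs the instance.

Take $\lambda=\frac1{20}$. By (2), the corrected outcome rate of group $s$ under $Q^{s,\lambda}$ exceeds that under $Q^{s,0}$ by
$$\lambda\Big\langle\frac{\kappa_su}{1+\kappa_su/4}\Big\rangle=\lambda\langle\kappa_su\rangle-\frac\lambda4\Big\langle\frac{\kappa_s^2u^2}{1+\kappa_su/4}\Big\rangle .$$
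The other group's rate is the same in both instances. So by (5), this expression has mean $O(\epsilon)$ under $\mathbb E_*$. By (4), so does its first term. The denominator lies in $[\frac12,\frac32]$, and (7) follows with $m=2$.

**Case (b).** If $v(1-v)<16\epsilon$, the procedure instead outputs $W=\phi=1$. Since $p^2\le p$, we have $\langle u^2\rangle\le v(1-v)+|\langle u\rangle|$. So (i) or (ii) holds.

Otherwise, let $Q_*$ be the Known instance with $c_0=c_1=v$ and $\beta=v(1-v)/4$. It is repairable by (R). By (1),
$$2\Delta_{Q_*}(f)=v(1-v)\big(\langle\kappa_1-\kappa_0\rangle-\tfrac14\big).$$
Since $2\epsilon/(v(1-v))\le\frac18$, this gives (6).

For $s\in\{0,1\}$, define $Q^s$ by setting $H=L$ in group $s$, so that $p_s=p$. The other group and the outcome process are unchanged. This is a Known instance by (C1). Since $|\langle u\rangle|\le\epsilon\le\beta$, repairing it requires moving the other group's acceptance rate by at most $2\beta$, which (R) permits.

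By (1),
$$2(\Delta_{Q^s}-\Delta_{Q_*})=(2s-1)\Big(\langle a_su\rangle-\Big\langle\frac{a_s\kappa_su^2}{1+\kappa_su}\Big\rangle\Big).$$
Multiply by $\xi_s$. Consistency gives $\xi_s\kappa_s=|\kappa_s|$. By (4) and (5),
$$\mathbb E_*\Big\langle\frac{a_s|\kappa_s|u^2}{1+\kappa_su}\Big\rangle=O(\epsilon).$$
The integrand is at least $e^{-3\Lambda}\kappa_s^2u^2$, which gives (7) with $m=2$.

**Case (c).** Let $Q_*$ have $Y=H$, $c_0=\frac12$ and $c_1=\frac9{20}$. It is repairable by (R). By (1) and (3), $\frac14\mathbb E_*\langle|\kappa_0|+|\kappa_1|\rangle\ge\frac1{20}-\epsilon$, which gives (6).

The correction may now take both signs within a group, so the quadratic term of case (b) can cancel. To prevent this, we also let group membership depend on the label. For $s\in\{0,1\}$ and $\alpha,\theta\in\{\frac1{10},\frac15\}$, define $Q^{s,\alpha,\theta}$ by
$$\Pr(S=s\mid x)=\frac{1+\alpha u}2,\qquad p_s=c_s+\frac{\theta u}{1+\alpha u},\qquad p_{1-s}=c_{1-s}.$$
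For $|u|\le1$ we have $\Pr(S=s\mid x)\in[\frac25,\frac35]$ and $|p_s-c_s|\le\frac14$. The joint law of $(S,H)$ is affine in $u$, so this is a channel. By (C2), $p_s\in\mathcal C$. The uncorrected rate of group $s$ is within $\epsilon$ of $c_s$, so the instance is repairable by (R).

Identity (1) with $\omega=\theta u/(1+\alpha u)$ gives
$$(1+\alpha u)\Phi_{f_s}(p_s)=(1+\alpha u)\big(c_s+c_s(1-c_s)\kappa_s\big)+\theta a_su-\theta^2\frac{a_s\kappa_su^2}{1+(\alpha+\theta\kappa_s)u}.$$
The rate $V_s(f)$ is the mean of this expression under $D$, divided by $1+\alpha\langle u\rangle$. For $r=1-s$, the rate $V_r(f)$ is
$$\frac{\langle(1-\alpha u)(c_r+c_r(1-c_r)\kappa_r)\rangle}{1-\alpha\langle u\rangle}.$$
By (4), both divisors are $1+O(\epsilon)$, and the terms linear in $u$ contribute $O(\epsilon)$ under $\mathbb E_*$. The terms without $u$ make up $\Delta_{Q_*}(f)$. Hence (5) shows that
$$\Psi(\alpha,\theta):=\mathbb E_*\Big\langle\frac{a_s\kappa_su^2}{1+(\alpha+\theta\kappa_s)u}\Big\rangle$$
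is $O(\epsilon)$ at the four corners of the square $[\frac1{10},\frac15]^2$.

Since $|\kappa_s|\le\frac{20}9$, the denominator lies in $[\frac13,\frac53]$ throughout this square. Therefore
$$\frac{\partial^2\Psi}{\partial\alpha\,\partial\theta}=2\,\mathbb E_*\Big\langle\frac{a_s\kappa_s^2u^4}{(1+(\alpha+\theta\kappa_s)u)^3}\Big\rangle\ge2\left(\tfrac35\right)^3e^{-\Lambda}\,\mathbb E_*\langle\kappa_s^2u^4\rangle .$$
The integral of the left side over the square is the alternating sum of the four corner values, which is $O(\epsilon)$. This gives (7) with $m=4$. $\blacksquare$

Alternative (ii) controls the error only on part of the population. The next lemma applies Lemma A.2 repeatedly to the remainder. Put $R=\lceil(2/\rho)\ln(1/\epsilon)\rceil$.

**Lemma A.3.** *Given $v$, a number $\eta\in(0,1)$, and an efficiently computable $\chi:\mathcal X\to[0,1]$, one can use $O(Rn/\eta)$ examples to construct efficiently computable functions $\psi_0,\dots,\psi_{R-1}$ with $|\psi_j|\le\chi$ and*
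$$\langle\chi|u|^m\rangle\le O(\epsilon)\langle\chi\rangle+\eta+\frac2\gamma\sum_{j<R}\mathbb E|\langle\psi_ju\rangle| .$$

*Proof:* Set $\chi_0=\chi$. In round $j$, draw $\lceil8(2n+1)/\eta\rceil$ fresh examples and keep each with probability $\chi_j(X)$. Given their number, the kept examples are independent. They have distribution $D_j\propto\chi_jD$ and the same rule $p$.

If at least $2n+1$ are kept, apply Lemma A.2 to obtain $\phi_j$ and $W_j$. Otherwise set both to zero. Put
$$\psi_j=\chi_j\phi_j,\qquad \chi_{j+1}=\chi_j(1-W_j).$$
If $\langle\chi_j\rangle\ge\eta$, enough examples are kept with probability at least $\frac12$, by Chebyshev's inequality.

Call round $j$ *good* if $\langle\chi_j\rangle\ge\eta$ and alternative (ii) holds for $D_j$. This property is determined by the earlier rounds, and the algorithm does not need to know it. In a good round, conditionally on the past,
$$\mathbb E\langle\chi_{j+1}\rangle\le(1-\rho/2)\langle\chi_j\rangle,\qquad \mathbb E\langle\chi_jW_j|u|^m\rangle\le O(\epsilon)\langle\chi_j\rangle.$$

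Let $\tau$ be the first round that is not good, or $R$ if there is none. By induction, $\mathbb E[\mathbf 1\{\tau\ge j\}\langle\chi_j\rangle]\le(1-\rho/2)^j\langle\chi\rangle$. Since $\chi=\sum_{j<\tau}\chi_jW_j+\chi_\tau$ and $|u|\le1$, summing the geometric series gives
$$\langle\chi|u|^m\rangle\le O(\epsilon)\langle\chi\rangle+\mathbb E\langle\chi_\tau\rangle.$$

We split the last term into three parts. The event $\tau=R$ contributes at most $\epsilon\langle\chi\rangle$. The event $\langle\chi_\tau\rangle<\eta$ contributes at most $\eta$. Otherwise $\tau=j<R$ and alternative (i) holds for $D_j$, so $\mathbb E[|\langle\psi_ju\rangle|\mid\text{past}]\ge\frac\gamma2\langle\chi_j\rangle$. Adding the three parts proves the lemma. $\blacksquare$

*Proof of Theorem 4.2:* Let $g:\mathcal X\to[0,1]$ be any current predictor. Divide $[0,1]$ into $M=\lceil R/(\gamma\epsilon)\rceil$ equal intervals with midpoints $v_i$. For each $i$, apply Lemma A.3 with $v=v_i$, with $\eta=\epsilon/M$, and with $\chi$ the indicator that $g$ lies in interval $i$. Call the resulting functions $\psi_{ij}$.

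Sum the $M$ inequalities and replace each $v_i$ by $g$. The left side changes by at most $4/M$. The right side changes by at most $2R/(\gamma M)\le2\epsilon$. Let $\psi=\psi_{ij}$ for a uniformly random pair $(i,j)$, and put $K=2MR/\gamma$. We obtain
$$\langle|p-g|^m\rangle\le O(\epsilon)+K\,\mathbb E|\langle\psi(p-g)\rangle|.\tag{8}$$

Now set $J=\lceil2K^2/\epsilon^2\rceil$ and $g_0=\frac12$. For $l=0,\dots,J-1$, construct a function $\psi^{(l)}$ from $g_l$ in this way, and put $b_l=\langle\psi^{(l)}(p-g_l)\rangle$. Let $\hat b_l$ be the average of $\psi^{(l)}(X)(L-g_l(X))$ over $J$ fresh examples, so that $\mathbb E(\hat b_l-b_l)^2\le1/J$. Let $g_{l+1}$ be $g_l+\hat b_l\psi^{(l)}$, clipped to $[0,1]$.

Clipping does not increase the distance to $p$, and $|\psi^{(l)}|\le1$. Hence
$$\langle(p-g_{l+1})^2\rangle\le\langle(p-g_l)^2\rangle-b_l^2+(\hat b_l-b_l)^2.$$
Summing over $l$ gives $\sum_l\mathbb Eb_l^2\le2$.

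Output $\hat p=g_l$ for a uniformly random $l<J$. Then $\mathbb E|b_l|\le\sqrt{2/J}\le\epsilon/K$, and (8) gives $\mathbb E\langle|p-\hat p|^m\rangle=O(\epsilon)$.

All sample sizes are polynomial in $n$ and $1/\epsilon$. To evaluate $g_l(x)$, compute $g_0(x),\dots,g_l(x)$ in order. Each step uses the previous value, $O(R)$ evaluations of stored corrections, and at most two runs of the corrector on stored examples. So training and evaluation both take polynomial time. $\blacksquare$

### Theorem 4.3

*Proof:* For a set $A$ of at most $k$ attributes, let $j(x)=\sum_{i\in A}x_i$ and $\mathrm{par}_A(x)=j(x)\bmod2$. Let $\mathcal P$ consist of the functions $b_0+(b_1-b_0)\mathrm{par}_A$ with $b_0,b_1\in(0,1)$. This class satisfies (C1) and (C2). It is contained in $\mathcal N_k$, because the logit of each member is affine in $\mathrm{par}_A$ and
$$\mathrm{par}_A=\mathrm{ReLU}(j)+2\sum_{i=1}^{k-1}(-1)^i\,\mathrm{ReLU}(j-i).$$
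A corrector for $\mathcal N_k$ is therefore a corrector for $\mathcal P$.

Noisy parity examples are examples of $p=\frac14+\frac12\mathrm{par}_A\in\mathcal P$. Apply Theorem 4.2 to them, and round $\hat p$ to a Boolean function $\pi$. Wherever $\pi\ne\mathrm{par}_A$, we have $|p-\hat p|\ge\frac14$. So the expected error rate of $\pi$ is $O(\epsilon_0)$. For small enough $\epsilon_0$, Markov's inequality makes it at most $\frac1{10}$ with probability at least $\frac9{10}$.

In that event, $\pi(x)\oplus\pi(x\oplus e_i)=\mathbf 1\{i\in A\}$ for at least four fifths of all $x$. A majority vote over $O(\log d)$ random points for each $i$ recovers $A$. $\blacksquare$

### Theorem 4.4

*Proof:* **Closure.** A fractional linear map of $[0,1]$ into itself acts on the odds $o$ as $o\mapsto(b_1o+b_2)/(b_3o+b_4)$, with nonnegative coefficients. Its derivative on the logit scale is
$$\frac{b_1o}{b_1o+b_2}-\frac{b_3o}{b_3o+b_4}\in[-1,1].$$
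It therefore does not increase the variation of the logit, and (C2) holds.

**Learning.** Let $D$ be uniform, and let $p(x)=\sigma(\pm\nu/2)$ with independent uniform signs. At least half of the points are unseen. At each unseen point, convexity gives $\mathbb E|p-\hat p|^m\ge(\frac12\tanh\frac\nu4)^m$. Some choice of signs therefore has error $\Omega(\nu^m)$.

**Correcting.** Let $\bar p_s=\Pr(H=1\mid S=s)$. From $O(\nu^{-6})$ records, compute estimates $c_s\in(0,1)$ such that $\delta=\max_s|c_s-\bar p_s|$ has mean $O(\nu^3)$. By exchanging the two decisions and the two groups if needed, assume $c_0+c_1\le1$ and $c_1\le c_0$.

For $|t|\le1$ we have $p/e\le\Phi_t(p)\le ep$. Repairability thus gives $\bar p_1\ge e^{-2}\bar p_0$, and so $c_1\ge e^{-2}c_0-2\delta$. If $c_0>0.9$, this forces $\delta>0.01$, and the zero correction has $|\Delta|=O(\delta)$.

Otherwise, use the center $c=c_0\le0.9$ and consider two shifts:

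- At $t=-\Lambda$, we have $-1000e^{-\Lambda}\le a\kappa<0$ and $\Phi_t(c)\le10e^{-\Lambda}c$.
- At $t=1$, we have $a\kappa\ge1/(2e)$ and $\Phi_t(c)\le ec$.

Some mixture of the two, with weight at most $2000e^{1-\Lambda}$ on $t=1$, has $\mathbb E[a\kappa]=0$. When $\Lambda$ exceeds an absolute constant, it also has $\mathbb E\Phi_t(c)\le e^{-2}c$. Mixing further with $t=0$, where $\kappa=0$, gives a random shift with
$$\mathbb E[a\kappa]=0,\qquad \mathbb E\Phi_t(c)=\max(c_1,e^{-2}c_0).$$
The last number is within $3\delta$ of $\bar p_1$.

Apply this random shift independently to each member of group 0, and leave group 1 unchanged. With $\omega=p_0(X)-c$ and expectations conditional on $S=0$, identity (1) gives
$$V_0=\mathbb E\Phi_t(c)+\mathbb E[a]\,\mathbb E[\omega]-\mathbb E[a\kappa]\,\mathbb E[\omega^2]+\mathbb E\Big[\frac{a\kappa^2\omega^3}{1+\kappa\omega}\Big].$$
Here $|\mathbb E\omega|\le\delta$, the third term vanishes, and $|\omega|\le\nu+\delta$. Thus $|\Delta|=O(\delta+\nu^3)$, which has mean $O(\nu^3)$.

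Finally, suppose case (c) held with an exponent $m<3$, which we may take to be at least 1. It would give error $O(\nu^3)$ from a number of examples independent of $d$. For small $\nu$ and large $d$, this contradicts the bound $\Omega(\nu^m)$. $\blacksquare$
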